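# THE PRICE OF A FREE STATISTIC: SHARP LIMITS OF ADAPTIVE CLIPPING UNDER CLIENT-LEVEL LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under client-level local differential privacy (LDP), the server sees each clipped update through Gaussian noise of norm about $\kappa C\sqrt d$. A rule for choosing the radius $C$ is *free* if it uses only these releases. A recent paper proved that three families of free rules fail. It left open a minimax bound over all rules based on released norms, and the value of other free statistics such as cross-client inner products. We settle both questions.

With $m$ clients and $T$ rounds, every released-norm rule behaves as it would on pure noise, up to relative entropy $mT/(4d\kappa^4)$. This holds for all data and all training dynamics, and the constant is sharp. For unrestricted free rules and independent clients, the deciding quantity is $J=\|K\|_F^2/(d\kappa^4)$, where $K$ is the expected Gram matrix of the update directions. At any levels of within-client and cross-client correlation, the minimax relative mean squared error for the squared update norm is $(2+o(1))/J$ when $1\ll J\ll d$, with adaptive radii allowed. The threshold $J\asymp1$ also holds for each individual population whose norms are independent of its directions. Finally, we find the threshold when the updates may react to the model.

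## 1 INTRODUCTION

Federated learning under LDP (Kasiviswanathan et al., 2011) asks each client to clip its update to a radius $C$ and add noise proportional to $C$. A good radius depends on the scale of the updates, which is itself private. Adaptive clipping usually pays for a separate statistic of that scale (Andrew et al., 2021). Reading the scale from the noised updates would cost nothing.

*Escaping Silent Failure* (Anonymous, 2026; ESF below) studies this option. Its main result, Theorem 2 with Corollaries 2–3, shows that capped norm statistics saturate, uncapped power maps are pinned, and the debiased squared norm has large variance. Three problems remain.

**Problem 1: the failures concern particular rules.** Intermediate caps, likelihood methods and randomized probing of the radius are not covered. ESF states the minimax question as open.

**Problem 2: the releases contain more than their norms.** Updates are correlated across rounds and clients, while their noises are independent. Inner products may therefore reveal a scale that norms hide. ESF leaves this open too.

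**Problem 3: training is a closed loop.** Updates depend on the model, and the model depends on earlier noise. The server may then be able to predict the directions it is about to measure.

Our contributions:

1. **Failure of the whole class.** Theorem 1 bounds every released-norm rule, and every rule using the inner products of each round, under arbitrary training dynamics. Both constants are sharp.
2. **The exact minimax risk.** Theorem 2, our main result, gives the risk $(2+o(1))/J$ over all free rules. Norms, within-client products and cross-client products contribute additively to $J$.
3. **A threshold for each population.** Theorem 3 shows that $J$ decides between silence and success for arbitrary heterogeneous, non-stationary direction laws. Its exponential dependence on the privacy budget is necessary (Proposition 1).
4. **The closed-loop threshold.** Theorem 4 determines it from the Gaussian width of the possible update directions.

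Proofs are in Appendix A. Appendix B discusses earlier work and the origins of the methods.

## 2 SETTING: FREE RULES UNDER CLIENT-LEVEL LDP

**Protocol.** There are $n=mT$ releases, indexed by $i=(k,t)$ for client $k$ and round $t$. In round $t$ the server announces a model and a radius $C_t>0$. Client $k$ clips its update $\Delta_i\in\mathbb R^d$ to that radius and adds $\mathcal N(0,\kappa^2C_t^2I_d)$ noise. Dividing the release by $\kappa C_t$ gives

$$y_i=x_i/\kappa+z_i,\qquad x_i=\frac{\Delta_i}{\max\{C_t,\|\Delta_i\|\}},\qquad z_i\sim\mathcal N(0,I_d).\tag{1}$$

The noises of a round are independent of each other, of the past, and of that round's updates.

**Privacy budget.** Put $\lambda=T/\kappa^2$. A client's transcript has Rényi-DP cost $2\lambda a$ at order $a$ (ESF, Theorem 4, with no statistic channel). A fixed budget therefore means a fixed $\lambda$. ESF's budget $(8,10^{-5})$ gives $\lambda\approx0.52$.

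**Definition 1 (Free rules).** *A* free rule *chooses each radius, and a final output, as arbitrary measurable functions of an independent random seed and the earlier releases. A* norm rule *observes only the norms $\|y_i\|$. A* round-Gram rule *observes only the products $\langle y_{k,t},y_{k',t}\rangle$ for all $k,k',t$.*

Norm rules include all rules of ESF's Definition 1. The *view* of a rule consists of its seed and its observations. Let $P$ be the law of the view, and let $P_0$ be its law when all updates are zero. We call the rule *silent* when $\mathrm{TV}(P,P_0)$ is small. Its entire radius trajectory can then be coupled to a data-independent one, with failure probability at most $\mathrm{TV}(P,P_0)$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ throughout.

## 3 WHY EVERY RELEASED-NORM RULE FAILS SILENTLY

**Theorem 1 (Universal silence).** *The following hold for all client data, local training procedures and server optimizers.*

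*(i) Every norm rule satisfies*
$$\mathrm{KL}(P\|P_0)\le\frac{\sum_i\mathbb E\|x_i\|^4}{4d\kappa^4}\le\frac{mT}{4d\kappa^4}.$$

*(ii) If $m\le d$, every round-Gram rule satisfies*
$$\mathrm{KL}(P\|P_0)\le\frac{\sum_{t,k,k'}\mathbb E\langle x_{k,t},x_{k',t}\rangle^2}{4(d-m+1)\kappa^4}\le\frac{m^2T}{4(d-m+1)\kappa^4}.$$

*In neither part can the factor $1/4$ be reduced.*

The theorem needs none of the cap, monotonicity or determinism hypotheses of ESF. For saturated rules, ESF's exponentially small failure probability remains stronger. Sharpness shows that no such bound holds for the whole class.

## 4 THREE LAWS FOR FREE ADAPTATION

We now allow any use of the released vectors. A server that already knew the update directions could project onto them and remove the dimension from the problem. We therefore give the population an unknown orientation.

**Assumption 1 (Independent clients).** *The updates are $\Delta_i=\ell_iOu_i$, with $\ell_i\ge0$ and $\|u_i\|=1$. The sequences $(u_{k,1},\dots,u_{k,T})$ are independent across clients and otherwise arbitrary. The matrix $O$ is Haar orthogonal. The norm array $\ell$, the direction array $u$, the matrix $O$, the seed and the noise are mutually independent.*

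Define the *coherence matrix* and the *free information* by

$$K_{ii'}=\mathbb E\langle u_i,u_{i'}\rangle,\qquad J=\frac{\|K\|_F^2}{d\kappa^4}.$$

### 4.1 Law 1: the best free estimate has risk $2/J$

For $0\le\alpha\le\beta\le1$, let $\mathcal P(\alpha,\beta)$ be the class of direction laws in Assumption 1 with two properties: $K_{ii'}=\beta$ for distinct releases of one client, and $K_{ii'}=\alpha$ for releases of different clients. On this class,

$$J=\frac{1}{d\kappa^4}\Big(\underbrace{mT}_{\text{norms}}+\underbrace{mT(T-1)\beta^2}_{\text{within clients}}+\underbrace{m(m-1)T^2\alpha^2}_{\text{across clients}}\Big).\tag{2}$$

Let all updates have the same unknown norm $L\in[C_{\min},C_{\max}]$, where $0<C_{\min}<C_{\max}$. The target is the second moment $v=L^2$, and the minimax risk is

$$\mathcal R=\inf_{\text{free rules}}\ \sup_{\mathcal P(\alpha,\beta),\,L}\ \mathbb E(\hat v/v-1)^2.$$

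**Theorem 2 (Exact minimax risk).** *There are absolute constants $c_0,c_1>0$ such that the following hold.*

*(i) Whenever $J\le c_0d$,*
$$\mathcal R\ge\Big[\frac J2\Big(1+c_1\sqrt{J/d}\Big)+1+\frac{\pi^2}{\log^2(C_{\max}/C_{\min})}\Big]^{-1}.$$

*(ii) Fix $[C_{\min},C_{\max}]$. Along any sequence with $\lambda$ bounded, $T\to\infty$, $J\to\infty$ and $J/d\to0$,*
$$\mathcal R=\frac{2+o(1)}{J}.$$

*(iii) In the same regime, a free rule that knows neither $\alpha$ nor $\beta$ has risk at most $(225+o(1))/J$.*

The rule for (ii) first runs a short pilot at $C_{\max}$. It then holds the radius just above the pilot estimate and sums the debiased inner products with weights $K_{ii'}$.

**Corollary 1 (Norm rules).** *Put $J_0=mT/(d\kappa^4)$. For norm rules, parts (i) and (ii) of Theorem 2 hold with $J_0$ in place of $J$, however the directions are generated. In that regime their minimax risk is $(2+o(1))\,d\kappa^4/(mT)$.*

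ESF found that one estimator needs about $2d\kappa^4/\tau^2$ releases for relative error $\tau$. By Corollary 1 this is optimal among norm rules, including the constant. Inner products reduce the risk by the factor $1+(T-1)\beta^2+(m-1)T\alpha^2$, and no free statistic improves the minimax risk further.

### 4.2 Law 2: coherence decides every population

A minimax bound leaves room for favorable populations, with clusters or low-rank structure, on which a specialized rule succeeds much earlier. At a fixed privacy budget there are none.

**Theorem 3 (Coherence threshold).** *Fix any population satisfying Assumption 1.*

*(i) Every free rule, even one designed for that population, satisfies*
$$\mathrm{TV}(P,P_0)\le3\sqrt{e^\lambda J}.$$

*(ii) Suppose $\lambda\le\sqrt d$, and fix a radius $C$. A free rule that knows only $K$ distinguishes "all $\ell_i\ge C$" from "all $\ell_i\le C/2$", with each error probability at most $300/\sqrt J$.*

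Thus free rules are silent when $J\ll1$ and can locate the scale when $J\gg1$. The bounded privacy budget is essential to this conclusion.

**Proposition 1 (The exponent is optimal).** *For every $d$ and every sufficiently large $\lambda$, there are $m$, $T$, a population with $J=O(\lambda^4e^{-\lambda})$, and a free rule with $\mathrm{TV}(P,P_0)\ge0.9$.*

### 4.3 Law 3: feedback helps according to the width of the updates

We now drop Assumption 1. Let $\mathcal V$ be a nonempty, closed, symmetric set of unit vectors. Define its width $\omega$ by

$$\omega^2=\mathbb E\max_{u\in\mathcal V}\langle u,G\rangle^2,\qquad G\sim\mathcal N(0,I_d).$$

For the unit sphere of a subspace, $\omega^2$ is the dimension of that subspace.

**Theorem 4 (Closed-loop threshold).** *Let $O$ be Haar orthogonal and independent of the seed and the noise. Suppose each update is a nonnegative multiple of a point of $O\mathcal V$. It may otherwise depend arbitrarily on $O$, the data, the model and the earlier rounds. Then every free rule satisfies*
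$$\mathrm{KL}(P\|P_0)\le\frac{m\lambda}{2d}\Big(\omega+\sqrt{m\lambda/2}\Big)^2.$$

*Conversely, take any sequence of sets and parameters with $m\lambda/\min\{\sqrt d,\,d/\omega^2\}\to\infty$. There are such updates, given by subgradient steps on convex losses, and a server using a free rule, for which $\mathrm{TV}(P,P_0)\to1$.*

For every $\mathcal V$, silence is therefore guaranteed up to $m\lambda\asymp\min\{\sqrt d,d/\omega^2\}$ and no further. Taking $\mathcal V$ to be the whole sphere shows that Theorem 1 cannot extend to all free rules without some assumption.

## 5 THE BOUNDS AT ESF'S CALIBRATIONS

Table 1 evaluates (2) at $T=100$ and $\kappa=13.807$. All numbers in this section come from the formulas; we ran no experiments.

**Table 1: The three contributions to $J$.**

| Configuration | Norms | Within clients | Across clients |
|---|---|---|---|
| CNN, $d=582{,}026$, $m=100$ | $4.7\times10^{-7}$ | $4.7\times10^{-5}\beta^2$ | $4.7\times10^{-3}\alpha^2$ |
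| MLP, $d=79{,}510$, $m=300$ | $1.0\times10^{-5}$ | $1.0\times10^{-3}\beta^2$ | $0.31\,\alpha^2$ |
| MLP, $d=79{,}510$, $m=10^4$ | $3.5\times10^{-4}$ | $3.4\times10^{-2}\beta^2$ | $346\,\alpha^2$ |

**Finding 1: the CNN configuration is silent.** For any training dynamics, Theorem 1 bounds the total variation by $2.5\times10^{-4}$ for norm rules and by $2.5\times10^{-3}$ for round-Gram rules. If the updates lie in a randomly oriented 100-dimensional subspace, Theorem 4 bounds it by $0.072$ for all free rules.

**Finding 2: large aligned cohorts carry usable free information.** At $m=10^4$, norm rules are still silent. The cross-client term alone exceeds $1$ once $\alpha\ge0.054$.

**Finding 3: paying remains cheap.** ESF's paid channel, with noise multiplier $\kappa_C$ and its cap placed at $v$, has relative risk $\kappa_C^2/n$. This equals $2/J$ when the channel's Rényi cost is a fraction $J/(8m\lambda)\le m\lambda/(8d)$ of the update channel's cost. That fraction is below 1% in every row.

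**Limitations.** The estimators of Theorem 2 assume a common norm and do not track a drifting scale. Theorems 2 and 3 exclude model feedback and dependence between norms and directions. Theorems 1 and 4 allow both. None of the results identifies the radius that maximizes final accuracy.

## 6 DEPLOYMENT GUIDANCE AND CONCLUSION

A proposed free rule can be checked before training. If it uses only norms and $mT\ll d\kappa^4$, no choice of cap, filter or update map will repair it. If it uses inner products, evaluate (2) at plausible correlations: in the regime of Theorem 2, relative error $\tau$ requires $J\approx2/\tau^2$. When these checks fail, one should pay for the statistic, as ESF recommends, or rely explicitly on known directions or on model feedback.

## REFERENCES

G. Andrew, O. Thakkar, H. B. McMahan, and S. Ramaswamy. Differentially private learning with adaptive clipping. *NeurIPS*, 2021.

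Anonymous. Escaping silent failure: Auditable adaptive clipping under client-level local differential privacy. Submitted to ICLR 2027, 2026.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.

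Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. Joseph and A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281, 2026.

N. P. Kalinin, J. Upadhyay, and C. H. Lampert. Continual release moment estimation with differential privacy. arXiv preprint, 2025.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.

A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573, 2016.

C. R. Rao. Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.*, 1971.

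D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

M. Zakai. Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. *Israel J. Math.*, 1967.

## A PROOFS

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices, and $c$ for absolute constants that may change between lines.

### A.1 Three preliminary bounds

We use the innovation form of Girsanov's theorem (Liptser & Shiryaev, 2001, Ch. 7). Let $dY_r=b_r\,dr+dW_r$, where $b$ is bounded and progressively measurable in a filtration for which $W$ is a standard Brownian motion. Then

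$$\mathrm{KL}\big(\mathrm{law}(Y_{\le a})\,\|\,\mathrm{law}(W_{\le a})\big)=\frac12\int_0^a\mathbb E\big\|\mathbb E[b_r\mid Y_{\le r}]\big\|^2dr.\tag{3}$$

**Lemma 1.** *(a) Let $o$ be uniform on the unit sphere of $\mathbb R^q$, and let $\phi(h)=\mathbb Ee^{ho_1}$. For $h\ge0$ we have $0\le\phi'(h)/\phi(h)\le h/q$, and hence $\phi(h)\le e^{h^2/(2q)}$.*

*(b) For a Haar orthogonal $d\times d$ matrix $O$ and any matrix $A$, $\mathbb Ee^{\langle A,O\rangle}\le e^{2\|A\|_F^2/d}$.*

*Proof.* (a) Odd moments vanish, and $\mathbb Eo_1^{2j+2}=\frac{2j+1}{q+2j}\mathbb Eo_1^{2j}$. Therefore
$$0\le\phi'(h)=h\sum_{j\ge0}\frac{h^{2j}\,\mathbb Eo_1^{2j}}{(2j)!\,(q+2j)}\le\frac hq\phi(h).$$

(b) By invariance we may take $A$ diagonal, with entries $a_j\ge0$. Split the indices into two sets of size at most $\lceil d/2\rceil$. Reveal the columns in one set $I$ successively. Each is conditionally uniform on the sphere of a subspace of dimension at least $d/2$. Part (a) gives
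$$\mathbb E\exp\Big(2\sum_{j\in I}a_jO_{jj}\Big)\le\exp\Big(\frac4d\sum_{j\in I}a_j^2\Big).$$
Apply Cauchy–Schwarz to the two sets. □

**Lemma 2.** *Let $X$ be a fixed $m\times d$ matrix with $m\le d$. Let $O$ be Haar orthogonal and let $Z$ be an independent standard Gaussian matrix. Then*
$$\mathrm{KL}\big(\mathrm{law}(XO+Z)\,\|\,\mathrm{law}(Z)\big)\le\frac{\|XX^\top\|_F^2}{4(d-m+1)}.$$

*Proof.* Put $q=d-m+1$ and $Y_r=rXO+W_r$. Since $\|XO\|_F$ is constant, the posterior of $O$ given $Y_{\le r}$ is Haar measure tilted by $e^{\langle A,O\rangle}$, where $A=X^\top Y_r$. Take a singular value decomposition $A=UDV^\top$ with $D=\operatorname{diag}(a_1,\dots,a_m,0,\dots,0)$. The posterior density of $O'=U^\top OV$ is proportional to $\exp\sum_{j\le m}a_jO'_{jj}$.

This density is invariant under conjugation by diagonal sign matrices, and under a sign change of any column $j>m$. Its mean $H$ is therefore diagonal, with $H_{jj}=0$ for $j>m$.

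For $j\le m$, condition on the other $m-1$ of the first $m$ columns. Column $j$ then has the uniform law on the sphere of a $q$-dimensional subspace, tilted by $e^{a_jO'_{jj}}$. Let $p\le1$ be the length of the projection of $e_j$ onto that subspace. The conditional mean of $O'_{jj}$ is $p\,\phi'(pa_j)/\phi(pa_j)$. Lemma 1(a) gives $0\le H_{jj}\le a_j/q$, so $H^2\preceq HD/q$.

The posterior mean $\hat O=UHV^\top$ thus satisfies $\hat O\hat O^\top\preceq\hat OA^\top/q$. By the tower property,
$$\mathbb E\|X\hat O\|_F^2\le\frac1q\mathbb E\langle X\hat O,XX^\top Y_r\rangle=\frac1q\mathbb E\langle XO,XX^\top Y_r\rangle=\frac rq\|XX^\top\|_F^2.$$
Apply (3) on $[0,1]$, and then data processing to pass to $Y_1$. □

For the next lemma let $Y,X,Z$ have rows $y_i,x_i,z_i$, and let $S=\operatorname{diag}(\|x_i\|)$. For a symmetric matrix $B$ with $\|B\|_F=1$, define
$$Q_B=\frac{\langle B,YY^\top-dI\rangle}{\sqrt d},\qquad \varrho=2(1+\sqrt\lambda)(J/d)^{1/4}+\frac{\lambda}{\sqrt d}.$$

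**Lemma 3.** *Under Assumption 1, suppose either that $S$ is deterministic, or that $S=sI$ for an arbitrary random $s\in[0,1]$. Then*
$$Q_B=\frac{\langle B,SKS\rangle}{\kappa^2\sqrt d}+N+R,\qquad\|N\|_2=\sqrt2,\quad\|N\|_4\le3\sqrt2,\quad\|R\|_2\le\varrho.$$
*The same holds on any fixed block of rounds, with the corresponding submatrix of $K$ and the same $\varrho$.*

*Proof.* Expanding $YY^\top$ gives the identity with $R=R'+R''$, where
$$N=\frac{\langle B,ZZ^\top-dI\rangle}{\sqrt d},\qquad R'=\frac{2\langle BX,Z\rangle}{\kappa\sqrt d},\qquad R''=\frac{\langle B,XX^\top-SKS\rangle}{\kappa^2\sqrt d}.$$
The variable $N$ is a centered Gaussian quadratic form of variance $2$. Its $L^4$ bound is Gaussian hypercontractivity.

Let $S$ be deterministic. Then
$$\mathbb E\|BX\|_F^2=\operatorname{tr}(BSKSB)\le\|K\|_F=\kappa^2\sqrt{dJ},$$
so $\|R'\|_2\le2(J/d)^{1/4}$.

Let $X_k$ be the block of rows of client $k$. Setting it to zero changes $\langle B,XX^\top\rangle$ by
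$$\big|2\langle X_k,(BX)_k\rangle-\langle X_k,B_{kk}X_k\rangle\big|\le2\sqrt T\,\|(BX)_k\|_F+T\|B_{kk}\|_F.$$
The matrix $XX^\top$ does not depend on $O$, and the blocks are independent given $O$. By Efron–Stein and Minkowski, $\langle B,XX^\top\rangle$ has standard deviation at most $2\sqrt{T\|K\|_F}+T$. Thus $\|R''\|_2\le2\sqrt\lambda(J/d)^{1/4}+\lambda/\sqrt d$.

If $S=sI$, then $R'$ and $R''$ are, pathwise, $s$ and $s^2$ times their values at $S=I$. The bounds persist. Restricting to a block only decreases $T$ and $\|K\|_F$. □

### A.2 Proof of Theorem 1

Let $X_t$ have rows $x_{k,t}$. Condition on the entire past and on $X_t$. The Gram matrix of round $t$ then has the same law as the Gram matrix of $X_tO/\kappa+Z$, for an independent Haar matrix $O$. By Lemma 2 and data processing, its divergence from the Gram matrix of $Z$ is at most
$$\frac{\|X_tX_t^\top\|_F^2}{4(d-m+1)\kappa^4}.$$

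By convexity of relative entropy, the expectation of this bound still applies when we condition only on the rule's past view. Under $P_0$ the rounds are independent. The chain rule now proves (ii).

For (i), the norms of a round are independent given the past and $X_t$. Apply Lemma 2 to each row separately, and conclude in the same way.

For sharpness, fix the radius and let every update be the same vector, long enough to be clipped. Then
$$\sum_i\|y_i\|^2\sim\chi^2_{nd}(m\lambda),\qquad\frac1m\sum_t\Big\|\sum_ky_{k,t}\Big\|^2\sim\chi^2_{Td}(m\lambda).$$
Write $\nu$ for the degrees of freedom in either case. Let $d\to\infty$ with $m=o(d)$ and $(m\lambda)^2/(4\nu)\to b\in(0,\infty)$. The corresponding bound of the theorem tends to $b$. The standardized statistic converges to $\mathcal N(\sqrt{2b},1)$ under $P$ and to $\mathcal N(0,1)$ under $P_0$. Lower semicontinuity gives $\liminf\mathrm{KL}(P\|P_0)\ge b$. □

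### A.3 Proof of Theorem 2(i)

We use a population whose coordinates are independent signs. Its Fisher information splits over coordinates even when the radii are adaptive, and each coordinate can be treated as a small perturbation of pure noise.

**Step 1: the population.** Define $\sigma\in\{\pm1\}^n$ by $\sigma_{k,t}=\xi\,\xi_k\,\xi_{k,t}$. The factors are independent signs with means $0$, $\sqrt{\alpha/\beta}$ and $\sqrt\beta$ respectively, where $0/0=0$. Then $\mathbb E\sigma\sigma^\top=K$.

Take independent copies indexed by $j=1,\dots,d$, and put $u_{k,t}=d^{-1/2}(\xi_k^j\xi_{k,t}^j)_{j\le d}$. This population belongs to $\mathcal P(\alpha,\beta)$. Write $O=O'\operatorname{diag}(\xi^1,\dots,\xi^d)$ with $O'$ an independent Haar matrix. Reveal $O'$ to the rule, which can only help it, and condition on $O'$ and the seed.

Put $\theta=\log L$ and $\bar g=1/(\kappa\sqrt d)$. After undoing $O'$, the observations are
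$$y_i^j=g_i\sigma_i^j+z_i^j,\qquad g_i=\bar g\min\{1,e^\theta/C_t\}.$$
A dot denotes the left derivative in $\theta$ with the transcript held fixed. Both $g_i$ and $\dot g_i$ lie in $[0,\bar g]$, and both are determined by $\theta$ and the earlier rounds.

Let $\sigma'$ be an independent copy of $\sigma$. Put $\eta_k=\xi_k\xi_k'$ and $\eta_{k,t}=\xi_{k,t}\xi_{k,t}'$. Up to a sign, $\langle\sigma,\sigma'\rangle$ equals
$$n\alpha+T\beta\sum_k(\eta_k-\mathbb E\eta_k)+\sum_{k,t}\eta_k(\eta_{k,t}-\beta).$$
Each of $n\alpha$, $T\beta\sqrt m$ and $\sqrt n$ is at most $\|K\|_F$. Apply Hoeffding's inequality to the two sums, conditionally on $(\eta_k)$ for the second. For $p\ge2$ this gives
$$\|\langle\sigma,\sigma'\rangle\|_p\le c\sqrt p\,\|K\|_F.\tag{4}$$
Also $\mathbb E\langle\sigma,\sigma'\rangle^2=\|K\|_F^2$, and the odd moments vanish.

**Step 2: information adds over coordinates.** The density of the transcript relative to pure noise is
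$$p_\theta=\prod_{j=1}^d\Lambda_j,\qquad\Lambda_j=\mathbb E_\sigma\exp\sum_i\big(g_i\sigma_iy_i^j-g_i^2/2\big),$$
where $\mathbb E_\sigma$ averages over $\sigma$ with the transcript fixed. The joint density factorizes in the same way, so $\sigma^1,\dots,\sigma^d$ are independent given $y$.

Put $D_j=\sum_i\dot g_i\sigma_i^jz_i^j$. This is a function of $(y,\sigma^j)$, and $\dot\Lambda_j/\Lambda_j=\mathbb E_\theta[D_j\mid y]$. The $D_j$ are martingale sums driven by independent noises, so they are centered and uncorrelated. They are also independent given $y$, so their conditional means are uncorrelated too. The score is therefore centered, and the Fisher information is
$$I(\theta)=\sum_j\mathbb E_\theta(\dot\Lambda_j/\Lambda_j)^2=\sum_j\mathbb E_{\mathbb Q_j}\big[\dot\Lambda_j^2/\Lambda_j\big].\tag{5}$$
Here $\mathbb Q_j$ has density $\prod_{j'\ne j}\Lambda_{j'}$. It is the law of the same adaptive experiment with the signal erased from coordinate $j$.

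**Step 3: expansion of one coordinate.** Work under $\mathbb Q_j$, and order the releases by round. Realize $y_1^j,\dots,y_n^j$ as the unit increments of a Brownian motion $W$ on $[0,n]$. Include the signs and noises of all other coordinates in the time-zero $\sigma$-field. Then $g$ and $\dot g$ are adapted step processes.

For $|a|\le1$ put $h^a=g+a\dot g$ and
$$f(a)=\mathbb E_\sigma\exp\Big(\int h^a_r\sigma_{\lceil r\rceil}\,dW_r-\frac12\int(h^a_r)^2dr\Big)>0.$$
Thus $f(0)=\Lambda_j$ and $f'(0)=\dot\Lambda_j$. Iterating the equation of the stochastic exponential gives the $L^2$ expansion
$$f(a)=1+\sum_{p\ge1}\int_{r_1<\dots<r_p}k_p(r)\,h^a_{r_1}dW_{r_1}\cdots h^a_{r_p}dW_{r_p},\qquad k_p(r)=\mathbb E\prod_{l=1}^p\sigma_{\lceil r_l\rceil}.$$

Set $\gamma=\bar g^2\|K\|_F=\sqrt{J/d}$ and
$$b_p^2=\bar g^{2p}\int_{r_1<\dots<r_p}k_p(r)^2\,dr=\frac{\bar g^{2p}\,\mathbb E\langle\sigma,\sigma'\rangle^p}{p!}.$$
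We have $b_p=0$ for odd $p$, and $b_2=\gamma/\sqrt2$. By (4) and $p!\ge(p/e)^p$, also $b_p\le(c\gamma)^{p/2}$.

Write the $p$-th term as $\sum_{l=0}^pa^lI_{p,l}$. The coefficient $I_{p,l}$ is a sum of $\binom pl$ iterated integrals. Each has the deterministic kernel $k_p$ and $p$ adapted factors bounded by $\bar g$.

For $q\in\{2,4\}$ and adapted $H$, we have $\|\int H\,dW\|_q^2\le(q-1)\int\|H_r\|_q^2\,dr$ (Itô's isometry; Zakai, 1967). Apply this $p$ times, starting with the outermost integral. At each stage, bound the exposed adapted factor by $\bar g$. The result is
$$\|I_{p,l}\|_2\le\tbinom plb_p,\qquad\|I_{p,l}\|_4\le\tbinom pl3^{p/2}b_p.$$

Let $M=\sum_{p\ge2}p^2\sum_l|I_{p,l}|$. If $\gamma^2\le c_0$ for a small enough absolute constant $c_0$, then
$$\|M\|_4\le\sum_{p\ge2}p^2(2\sqrt3)^pb_p\le c\gamma.$$
In particular $M$ is finite almost surely. The series and its first two derivatives then converge uniformly on $[-1,1]$. The series equals $f$ at all rational points, and hence everywhere by continuity. It follows that $|f(0)-1|$, $|f'(0)|$ and $\sup_{[-1,1]}|f''|$ are all at most $M$. Moreover,
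$$\|f'(0)\|_2\le\sum_ppb_p\le\sqrt2\,\gamma+c\gamma^2.$$

**Step 4: removing the denominator.** We claim that
$$f'(0)^2/f(0)\le f'(0)^2+8M^3.$$
If $M\le1/2$, this follows from $1/f(0)\le1+2M$. If $M>1/2$, use
$$0\le f(a)\le f(0)+af'(0)+Ma^2/2$$
at $a=-f'(0)/M\in[-1,1]$. It gives $f'(0)^2/f(0)\le2M\le8M^3$.

Taking expectations and summing in (5), we obtain, for every rule and every $\theta$,
$$I(\theta)\le d(2\gamma^2+c\gamma^3)\le2J\big(1+c_1\sqrt{J/d}\big).\tag{6}$$

**Step 5: the van Trees argument.** Give $\theta$ the squared-cosine density $\psi$ on $[\log C_{\min},\log C_{\max}]$, vanishing at both ends. Its Fisher information is $4\pi^2/\log^2(C_{\max}/C_{\min})$. For each transcript, $p_\theta$ is Lipschitz on this interval. Integration by parts gives
$$\int(\hat v-e^{2\theta})\,\partial_\theta\big(e^{-2\theta}\psi p_\theta\big)\,d\theta=2\int\psi p_\theta\,d\theta.$$

We may assume that the risk is finite. Integrating over transcripts yields
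$$\mathbb E\Big[\Big(\frac{\hat v}v-1\Big)\Big(\frac{\dot p_\theta}{p_\theta}+\frac{\psi'}\psi-2\Big)\Big]=2.$$
The second factor has second moment $\mathbb EI(\theta)+4\pi^2/\log^2(C_{\max}/C_{\min})+4$. Cauchy–Schwarz and (6) bound the Bayes risk as claimed. Averaging over $O'$ and the seed completes the proof. □

### A.4 Proofs of Theorem 2(ii)–(iii) and Corollary 1

In this regime $\varrho\to0$. All estimates below are uniform over the population and $L$. Fix $\delta\in(0,1)$.

**A two-stage bound.** Suppose that two successive blocks of rounds use radii $C_{(1)},C_{(2)}$ and produce estimates with
$$\big|\hat v_b-\min\{v,C_{(b)}^2\}\big|\le C_{(b)}^2(A_b+A_b'),\qquad b=1,2.\tag{7}$$
Here $A_b,A_b'\ge0$, $\|A_b\|_4=O(J^{-1/2})$ and $\|A_b'\|_2=o(J^{-1/2})$. Take $C_{(1)}=C_{\max}$, and let $C_{(2)}^2$ be the projection of $\hat v_1+\delta C_{\min}^2$ onto $[C_{\min}^2,C_{\max}^2]$.

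Put $D=(|\hat v_1-v|-\delta C_{\min}^2)_+$. Since $(a-b)_+\le a^2/b$ for $a\ge0$ and $b>0$,
$$D\le\frac{C_{\max}^4A_1^2}{\delta C_{\min}^2}+C_{\max}^2A_1'.$$
Hence $\|D\|_2=o(J^{-1/2})$. The bounded variable $D'=\min\{D,C_{\max}^2\}$ then satisfies $\|D'\|_4\to0$.

By construction, $v-D\le C_{(2)}^2\le(1+2\delta)v+D'$. Therefore
$$|\hat v_2-v|\le D+(1+2\delta)vA_2+D'A_2+C_{\max}^2A_2'.$$
Hölder's inequality gives
$$\|\hat v_2/v-1\|_2\le(1+2\delta)\|A_2\|_2+o(J^{-1/2}).\tag{8}$$
No independence between the blocks is needed.

**Part (ii).** Use blocks of $T_1=\lceil\delta T\rceil$ and $T_2=T-T_1$ rounds. Let $K_b$ and $J_b$ be their coherence matrices and free informations. Formula (2) gives $J_b\ge(T_b/T)^2J$.

On block $b$ take $B=K_b/\|K_b\|_F$ and $\hat v_b=C_{(b)}^2Q_B/\sqrt{J_b}$. Lemma 3 gives (7) with $A_b=|N|/\sqrt{J_b}$ and $A_b'=|R|/\sqrt{J_b}$. By (8),
$$\limsup J\mathcal R\le\frac{2(1+2\delta)^2}{(1-\delta)^2}.$$
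Let $\delta\downarrow0$ and combine with part (i).

**Part (iii).** Use three blocks $b=0,1,2$ of $\lfloor T/3\rfloor$ rounds each. They have a common free information $J'\ge(1/9-o(1))J$. Block $0$ uses radius $C_{\min}$.

Take the indicator matrices of the three kinds of index pairs in (2), omit any that is zero, and normalize them. They are orthonormal, and their span contains the coherence matrix of a block. Let $V_b$ be the vector of their statistics $Q_B$ on block $b$. By Lemma 3,
$$V_b=s_b^2\mu+E_b,\qquad\|\mu\|=\sqrt{J'},\qquad s_b^2=\min\{1,v/C_{(b)}^2\},\qquad s_0=1.$$
Each coordinate of $E_b$ has the form $N+R$ of that lemma.

For $b=1,2$ put $\hat v_b=C_{(b)}^2\min\{1,\|V_b\|/\|V_0\|\}$. For $x\ge0$, $x_0>0$ and $s\in[0,1]$, the cases $x\le x_0$ and $x>x_0$ both give
$$\big|\min\{1,x/x_0\}-s^2\big|\le|x-s^2|+|x_0-1|.$$
Apply this with $x=\|V_b\|/\sqrt{J'}$ and $x_0=\|V_0\|/\sqrt{J'}$. The right side is at most $(\|E_b\|+\|E_0\|)/\sqrt{J'}$. Hence (7) holds with $\|A_2\|_2\le2\sqrt{6/J'}$. With $\delta=1/100$, (8) bounds the risk by $(216\cdot1.02^2+o(1))/J\le(225+o(1))/J$.

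**Corollary 1.** Given the past and the current updates, the squared norms of a round are independent $\chi_d^2$ variables with noncentrality $\min\{1,v/C_t^2\}/\kappa^2$. The law of a norm rule's view thus does not depend on the directions. The lower bound for $\alpha=\beta=0$ therefore applies. For those parameters, the rule of part (ii) has $B$ proportional to the identity, so it is a norm rule. □

### A.5 Proof of Theorem 3

**Removing adaptivity.** Consider the fully clipped observations $y_i^*=Ou_i/\kappa+z_i$. Given them, draw the norm array, the seed and fresh standard Gaussians $z_i'$. Run the rule round by round on
$$y_i=s_iy_i^*+\sqrt{1-s_i^2}\,z_i',\qquad s_i=\min\{1,\ell_i/C_t\}.$$
The factors $s_i$ do not depend on the current round's noises, so this reproduces (1). Applied to pure noise, the same procedure produces $P_0$. By data processing, it suffices to compare $y^*$ with pure noise.

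**The second moment.** Let $u'$ be an independent copy of $u$, and put $A_k=\kappa^{-2}\sum_tu_{k,t}u_{k,t}'^\top$. The second-moment identity for Gaussian mixtures and the independence of the clients give
$$1+\chi^2=\mathbb E_O\prod_k\mathbb E_{u,u'}e^{\langle A_k,O\rangle}.$$
We have $|\langle A_k,O\rangle|\le\lambda$, and $e^x\le1+x+e^\lambda x^2/2$ for $|x|\le\lambda$. Hence
$$1+\chi^2\le\mathbb E_O\exp\Big(\langle\bar A,O\rangle+\frac{e^\lambda}2F(O)\Big),\tag{9}$$
where $\bar A=\sum_k\mathbb EA_k$ and $F(O)=\sum_k\mathbb E_{u,u'}\langle A_k,O\rangle^2$.

Let $\Gamma$ be the Gram matrix of the vectors $\mathbb Eu_i$, so that $0\preceq\Gamma\preceq K$. Let $K_{kk}$ be the diagonal block of client $k$. Then
$$\|\bar A\|_F^2=\frac{\|\Gamma\|_F^2}{\kappa^4}\le dJ,\qquad\sum_k\mathbb E\|A_k\|_F^2=\frac{\sum_k\|K_{kk}\|_F^2}{\kappa^4}\le dJ.$$

The first bound and Lemma 1(b) give $\mathbb Ee^{2\langle\bar A,O\rangle}\le e^{8J}$. By the second bound, $F(O)$ is a probability mixture of functions $\langle A,O\rangle^2$ with $\|A\|_F^2\le dJ$. To see this, weight each $A_k$ by its squared norm and rescale. For such an $A$ and an independent standard normal $\zeta$,
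$$\mathbb Ee^{e^\lambda\langle A,O\rangle^2}=\mathbb Ee^{\sqrt{2e^\lambda}\,\zeta\langle A,O\rangle}\le\mathbb Ee^{4e^\lambda J\zeta^2}=(1-8e^\lambda J)^{-1/2},$$
provided $8e^\lambda J<1$. Jensen's inequality gives the same bound for $\mathbb Ee^{e^\lambda F(O)}$.

Part (i) is trivial unless $e^\lambda J\le1/9$. In that case apply Cauchy–Schwarz in (9), and use $-\log(1-x)\le2.5x$ on $[0,8/9]$:
$$\mathrm{KL}\le\log(1+\chi^2)\le4J-\tfrac14\log(1-8e^\lambda J)\le9e^\lambda J.$$
Pinsker's inequality proves (i).

**The test.** Hold the radius at $C$, condition on the norms, and take $B=K/\|K\|_F$. The main term in Lemma 3 is $\sqrt J\sum_{i,i'}B_{ii'}^2s_is_{i'}$. It equals $\sqrt J$ under the first hypothesis and is at most $\sqrt J/4$ under the second.

Threshold $Q_B$ at $5\sqrt J/8$. By Chebyshev's inequality, each error probability is at most $64(\sqrt2+\varrho)^2/(9J)$. If $\lambda\le\sqrt d$ and $J\ge1$, then $\varrho\le4J^{1/4}+1$, and this probability is at most $300/\sqrt J$. For $J<1$ the claim is trivial. □

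### A.6 Proof of Proposition 1

Let $p_0$ and $p_1$ be the standard normal upper tails at $2\sqrt\lambda$ and $\sqrt\lambda$. Put $q=16p_0/p_1$, which is below $1$ for large $\lambda$. Choose $T\ge q^{-2}$ and $\kappa^2=T/\lambda$. Let $m=\lceil c'd\log(1/p_0)/p_0\rceil$ for a large absolute constant $c'$.

Each client is independently *persistent* with probability $q$. A persistent client uses one direction $\pm e_1$, with a fair sign, in all rounds. The other clients use independent uniform directions. All norms equal the fixed radius. Then $\alpha=0$ and $\beta=q$. By (2) and the usual normal tail bounds,
$$J\le\frac{2m\lambda^2q^2}d\le c\lambda^2\log(1/p_0)\frac{p_0}{p_1^2}\le c\lambda^4e^{-\lambda}.$$

Put $\bar y_k=T^{-1/2}\sum_ty_{k,t}$. Reject $P_0$ if, for some unit vector $e$, at least $4mp_0$ clients satisfy $\langle\bar y_k,e\rangle\ge2\sqrt\lambda$.

Under $P$, condition on $O$ and take $e=Oe_1$. Each client independently satisfies the inequality with probability at least $qp_1/2=8p_0$. By Chebyshev's inequality, the test rejects with probability at least $1-1/(2mp_0)$.

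Under $P_0$, the $\bar y_k$ are independent standard Gaussians. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5). With probability at least $0.99$, every halfspace has empirical mass at most twice its true mass plus $c\,d\log(em/d)/m$. For large $c'$, this is at most $3p_0$ on all halfspaces used by the test. The two rejection probabilities thus differ by at least $0.9$. □

### A.7 Proof of Theorem 4

**Upper bound.** Condition on the seed. Give the releases, in order, consecutive time intervals of length $\kappa^{-2}$. On the interval of release $i$, let $dY_r=x_i\,dr+dW_r$. Then $\kappa$ times the increment of $Y$ is the observation (1), and the total time is $m\lambda$.

Let $\hat x_r$ be the conditional mean of the drift given $Y_{\le r}$. Let $e_r$ be its direction, chosen arbitrarily when $\hat x_r=0$. The function $f(x)=\max_{u\in\mathcal V}\langle u,x\rangle$ is nonnegative, positively homogeneous and 1-Lipschitz. Since $e_r$ is a function of $Y_{\le r}$,
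$$\|\hat x_r\|=\langle\hat x_r,e_r\rangle\le\mathbb E\big[f(O^\top e_r)\mid Y_{\le r}\big].\tag{10}$$

Apply (3) conditionally on $O$. The drift has norm at most $1$, so the law of $(O,Y_{\le r})$ has relative entropy at most $r/2$ with respect to the product of Haar and Wiener measure.

Let $\rho$ be an independent $\chi_d$ variable. Under that product measure, $\rho O^\top e_r$ is standard Gaussian. Under the true measure, its law therefore has relative entropy at most $r/2$ with respect to $\mathcal N(0,I_d)$. Talagrand's (1996) inequality states that $W_2^2\le2\,\mathrm{KL}$ for this reference measure. The two laws are thus within Wasserstein distance $\sqrt r$, and
$$\sqrt d\,\|f(O^\top e_r)\|_2=\|f(\rho O^\top e_r)\|_2\le\omega+\sqrt r.$$

By (3), (10), Jensen and Minkowski,
$$\mathrm{KL}(P\|P_0)\le\frac1{2d}\int_0^{m\lambda}(\omega+\sqrt r)^2dr\le\frac{m\lambda}{2d}\Big(\omega+\sqrt{m\lambda/2}\Big)^2.$$

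**Converse.** Hold the radius at $1$. Use whichever construction below corresponds to the smaller term in the minimum.

If $m\lambda/\sqrt d\to\infty$, give every client the loss $w\mapsto\langle Ou_0,w\rangle$ for a fixed $u_0\in\mathcal V$, and let it take one gradient step of size $1$. Then $\|\sum_iy_i\|^2/n\sim\chi_d^2(m\lambda)$. Its mean exceeds the null mean by $m\lambda$, and its variance is $2d+4m\lambda$. Chebyshev's inequality separates the two laws.

If $m\lambda\omega^2/d\to\infty$, give every client the convex loss $w\mapsto f(O^\top w)$. The server holds the model at a fixed unit vector $e$. Each client takes the subgradient step $-Ou^*$, where $u^*\in\mathcal V$ maximizes $\langle Ou,e\rangle$. Then
$$-n^{-1/2}\sum_i\langle y_i,e\rangle=\sqrt{m\lambda}\,f(O^\top e)+\zeta,\qquad\zeta\sim\mathcal N(0,1),$$
and $f(O^\top e)$ has the law of $f(G)/\|G\|$.

The ratio $f(G)/\omega$ is bounded away from zero in probability, uniformly in $\mathcal V$. For large $\omega$ this follows from the Gaussian Poincaré bound $\operatorname{Var}f(G)\le1$. For bounded $\omega$ it follows from $f(G)\ge|\langle u_0,G\rangle|$. Since $\|G\|/\sqrt d$ is bounded in probability, the statistic diverges in probability under $P$. Under $P_0$ it is standard normal. □

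## B SCOPE RELATIVE TO OTHER RULES AND EARLIER METHODS

**Clipping rules.** ESF is the closest work. It supplies the protocol, the distinction between free and paid statistics, the debiased norm estimator, and the question about inner products. Andrew et al. (2021) and Huang et al. (2021) pay for a quantile of the norms. Joseph & Kulesza (2026) pay, in the central model, for the alignment of the vectors that exceed a candidate radius. Their "residual coherence" differs from our $K$. Changing the released message can also expose a second moment without raising sensitivity (Kalinin et al., 2025). All these mechanisms go beyond post-processing of (1), so our lower bounds do not restrict them.

**Statistical antecedents.** The $\sqrt d$ detection threshold and the second-moment method are classical (Ingster & Suslina, 2003). So are cross-sample inner-product tests (Chen & Qin, 2010) and covariance-weighted quadratic estimators (Rao, 1971). In a Gaussian variance-component model with a fixed design, $J/2$ is the familiar weak-signal Fisher information for the log-variance. Theorem 2 establishes that constant for clipped updates and for every adaptive choice of radii. The example in Proposition 1 follows the observation that exhaustive search can beat spectral tests for sparse spikes (Perry et al., 2016; Banks et al., 2018).

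**Proof methods.** Step 5 of Appendix A.3 is the van Trees argument (Gill & Levit, 1995), which Barnes et al. (2020) used under LDP. The use of positivity in Step 4 is Glaeser's (1963). Bounding an adaptive overlap by the information gathered so far, as in Appendix A.7, follows the approach of Russo & Zou (2016) and Simchowitz et al. (2018).
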